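\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\bar\xi}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{\bf Sequential sum-of-squares programming without a contraction condition: convergence and exact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonconvex sum-of-squares problems can be approached by repeatedly linearizing their constraints. Cunis and Legat proved local linear convergence of this scheme under strong regularity and a contraction condition $\gamma\kappa<1$. We keep their convex subproblems, drop the contraction condition, and weaken strong regularity. For sum-of-squares problems, a step-size rule that uses no problem constants converges linearly whenever Robinson's condition holds and both the problem and its linearization grow quadratically. A version of this result holds for all closed convex cones in Banach spaces. For sum-of-squares problems with a unique multiplier we also find the exact rate of the original algorithm, without strict complementarity. Under strong regularity, quadratic growth is necessary and sufficient for some choice of step sizes to converge linearly on such problems.
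\end{abstract}

\section{Introduction}
Sums of squares certify polynomial inequalities, and searching for such a certificate is a semidefinite program as long as the unknowns enter linearly \cite{Parrilo}. In the regional analysis of nonlinear systems they do not, because an unknown Lyapunov function is multiplied by another unknown polynomial. Cunis and Legat \cite{CL} proposed to linearize these constraints, solve the resulting convex problem, and perform a line search. Extending a result of Tran Dinh and Diehl \cite{TD}, they proved local linear convergence for conic programs in Banach spaces. Their theorem requires the linearized Karush--Kuhn--Tucker (KKT) system to be strongly regular with a modulus $\gamma$ such that $\gamma\kappa<1$, where $\kappa$ bounds the curvature of the Lagrangian. This inequality says that the problem is nearly linear. It depends on the choice of norms and is not implied by any optimality condition.

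Smallness conditions of the same kind appear in recent work on quadratic subproblems \cite{OC,Nurkanovic}. The sharpest result we know for sequential convex programming is due to Messerer, Baumg\"artner, and Diehl \cite{MD,MBD}; see also \cite{Frey}. They express the exact rate through two matrix inequalities. However, they consider smooth constraints with linearly independent gradients and strict complementarity, so that the iteration is a differentiable map. Other results concern sharp minima \cite{BF}, or add a proximal or second-order term to the subproblem \cite{DL,Yamakawa}. If the feasible set is convex and only the cost is linearized, one obtains the conditional gradient method, for which growth conditions are known to give linear rates \cite{Dunn,KW,TPT}. Composite versions with sublinear rates are studied in \cite{VDJF}.

In this paper we leave the subproblems of \cite{CL} unchanged and ask when, and how fast, the iteration converges. Theorem~\ref{thm:banach} proves linear convergence in Banach spaces, with suitable step sizes, under assumptions strictly weaker than those of \cite{CL}. The curvature may be arbitrarily large, and neither the multipliers nor the solutions of nearby subproblems need be unique. Theorem~\ref{thm:exact} concerns the original algorithm on sum-of-squares problems. It replaces $\gamma\kappa$ by a norm-independent number $\alpha_\star$, which is the exact rate. Theorem~\ref{thm:damped} characterizes the strongly regular sum-of-squares problems that some line search solves at a linear rate, and gives the exact rate of damped steps.

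Compared with \cite{MD,MBD}, our rates hold although the iteration may be nonsmooth or, in Theorem~\ref{thm:exact}, set-valued. They cannot be obtained by applying the smooth formula to each active set. In one of our examples the exact rate is $1/2$, the active sets give $0$, $100$, and $100.5$, and $\gamma\kappa\ge100.5$ in every norm.

Several tools are borrowed. Descent of an exact penalty function goes back to Han \cite{Han}. Our step-size rule combines open-loop steps \cite{DH} with a residual test like that of \cite{TP}. Lemma~\ref{lem:curve} is a variant of a theorem of Drusvyatskiy and Ioffe \cite{DI}. The rescaling in Section~\ref{sec:rates} uses Rockafellar's second epi-derivative \cite[Chapter~13]{RW}, and the monotonicity argument in Theorem~\ref{thm:exact} is that of the nonlinear power method \cite{Boyd}.

Section~\ref{sec:prelim} collects the results we quote. Sections~\ref{sec:sos} and~\ref{sec:seq} describe the problem and the algorithm. The theorems are proven in Section~\ref{sec:analysis} and illustrated in Section~\ref{sec:examples}.

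\paragraph{Notation}
$X$ and $Y$ are real Banach spaces, $D^*$ is the dual of a cone $D$, and $N_C$ is the normal cone mapping of a convex set $C$. A norm on a product space dominates the norms of the components and agrees with them on each factor. The letter $c$ stands for a positive constant that may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Feasibility \& Regularity}
The first result is Robinson's stability theorem.

\begin{fact}[{\cite[Theorem~2.87 and Lemma~2.100]{BS}}]\label{fact:stab}
Let $C\subset X$ and $D\subset Y$ be closed and convex, and let $\pi$ be a parameter in a Banach space. Let $G(y,\pi)\in Y$ and $\nabla_yG$ be continuous near $(\bar y,\bar\pi)$. Suppose that $\bar y\in C$, $G(\bar y,\bar\pi)\in D$, and
\[
0\in\operatorname{int}\big(G(\bar y,\bar\pi)+\nabla_yG(\bar y,\bar\pi)(C-\bar y)-D\big).
\]
Then there is $a>0$ such that, for all $\pi$ near $\bar\pi$ and $y\in C$ near $\bar y$, some $y'\in C$ satisfies $G(y',\pi)\in D$ and $\|y'-y\|\le a\dist(G(y,\pi),D)$.
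\end{fact}

The \emph{Lipschitz modulus} of a map at a point is the infimum of its Lipschitz constants on neighbourhoods of that point. A set-valued map $\Phi$ with $0\in\Phi(\bar\vartheta)$ is \emph{strongly regular} at $\bar\vartheta$ with constant $\gamma>0$ if, for all small $\delta$, the inclusion $\delta\in\Phi(\vartheta)$ has exactly one solution in a fixed neighbourhood of $\bar\vartheta$, and this solution has Lipschitz modulus at most $\gamma$ at $\delta=0$.

\begin{fact}[{\cite{Robinson}, \cite[Chapter~5]{DR}}]\label{fact:ift}
Let $\psi(\cdot,\pi)$ be continuous affine maps between Banach spaces whose linear and constant parts are Lipschitz continuous in $\pi$ near $\bar\pi$. If $\psi(\cdot,\bar\pi)+N$ is strongly regular at $\bar\vartheta$, then for $\pi$ near $\bar\pi$ the inclusion $0\in\psi(\vartheta,\pi)+N(\vartheta)$ has a unique solution near $\bar\vartheta$, and it is Lipschitz continuous in $\pi$.
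\end{fact}

\subsection{Epi-limits \& Semialgebraic Sets}
Here all spaces have finite dimension. Functions $H_i$ \emph{epi-converge} to $H$ if, for every $v$, we have $\liminf H_i(v_i)\ge H(v)$ for all sequences $v_i\to v$ and $\limsup H_i(v_i)\le H(v)$ for at least one, called a recovery sequence. Cluster points of minimizers of $H_i$ then minimize $H$. Epi-limits of convex functions are closed and convex \cite[Chapter~7]{RW}.

We use three properties of semialgebraic sets \cite{BCR}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic function of $t>0$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. Every point in the closure of a semialgebraic set is the value at $t=0$ of an analytic curve that lies in the set for small $t>0$ (curve selection).

\begin{fact}[{\cite[Theorem~5.26]{Beck}}]\label{fact:conj}
Let $h$ be proper, closed, and convex. If its conjugate $h^*$ is finite and has a $\gamma$-Lipschitz gradient with respect to the dual norm, then $h$ is $\gamma^{-1}$-strongly convex, that is, for $\theta\in[0,1]$ and $u,v\in\operatorname{dom}h$,
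\[
h((1-\theta)u+\theta v)\le(1-\theta)h(u)+\theta h(v)-\tfrac{\theta(1-\theta)}{2\gamma}\|u-v\|^2 .
\]
\end{fact}

\section{Sum-of-squares Optimization}\label{sec:sos}
Let $\mathbb R_d[x]$ be the real polynomials of degree at most $d$ and $\Sigma_d[x]$ the sums of squares among them. The cone $\Sigma_d[x]$ is closed and convex. It is semialgebraic, being a linear image of a cone of positive semidefinite matrices \cite{Parrilo}.

\subsection{Motivation}
A polynomial $v$ does not increase along the trajectories of $\dot x=\phi(x)$ within $\{v\le1\}$ if both $s$ and $s(v-1)-\partial_xv\,\phi$ are sums of squares. This constraint is bilinear in $(v,s)$. Nothing in such an application makes the bilinear term small, so a convergence theory should allow it to have any size.

\subsection{Nonlinear optimization problem}
As in \cite{CL}, we consider
\begin{equation}\label{eq:nlp}
\min\ \ip f\xi\quad\text{s.t.}\quad \xi\in C,\quad g(\xi)\in D,
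\end{equation}
where $f\in X^*$, the cones $C\subset X$ and $D\subset Y$ are closed and convex, and $g:X\to Y$ is differentiable. We call \eqref{eq:nlp} \emph{semialgebraic} if $X$ and $Y$ have finite dimension, $C$, $D$, and $g$ are semialgebraic, and $g$ is twice continuously differentiable. This covers sum-of-squares problems of fixed degree that are polynomial in the unknown coefficients, as well as polynomial matrix inequalities.

The Lagrangian is $L(\xi,l)=\ip f\xi-\ip l{g(\xi)}$. Throughout, $(\bx,\bar l)$ is a fixed KKT point. That is, $\bx$ is feasible, $\bar l\in D^*$, $\ip{\bar l}{g(\bx)}=0$, and $0\in f-\nabla g(\bx)^*\bar l+N_C(\bx)$. We suppose that $\nabla g$ is Lipschitz continuous near $\bx$ with constant $\lambda$, and we let $\kappa$ be the Lipschitz modulus of $\nabla g(\cdot)^*\bar l$ at $\bx$. The problem has \emph{quadratic growth} if $\|\xi-\bx\|^2\le c\ip f{\xi-\bx}$ for all feasible $\xi$ near $\bx$.

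\section{Sequential Programming}\label{sec:seq}
Write $g_\xi(y)=g(\xi)+\nabla g(\xi)(y-\xi)$ and $\Omega(\xi)=\{y\in C\mid g_\xi(y)\in D\}$. The \emph{convex problem at $\xi$} is
\begin{equation}\label{eq:sub}
V(\xi)=\min\{\ip f{y-\bx}\mid y\in\Omega(\xi)\}.
\end{equation}
We denote any solution by $\xi_+$, any associated multiplier by $l_+$, and put $d=\xi_+-\xi$. With $d^k$ computed at $\xi^k$, the algorithm is
\[
\xi^{k+1}=\xi^k+r_kd^k,\qquad r_k\in[0,1].
\]
A \emph{rule} is any way of choosing the $r_k$, even one that knows $\bx$. We single out three.
\begin{enumerate}
\item[(R1)] \emph{The line search of \cite{CL}.} For a fixed $\eta>0$, $r_k$ minimizes $L(\xi^k+rd^k,l_+)-\eta r$ over $0<r\le1$.
\item[(R2)] \emph{Constant steps.} $r_k\equiv r\in(0,1]$.
\item[(R3)] \emph{Restarted averaging.} Fix any $\beta\in(0,1)$ and start with $\tau=\infty$. If $\|d^k\|\le\beta\tau$, restart by setting $\tau=\|d^k\|$ and $j=1$. Otherwise increase $j$ by one. Take $r_k=1/j$.
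\end{enumerate}
Under (R3), the iterate is the mean of the solutions $\xi_+$ found since the last restart. No merit function or projection onto a cone is evaluated.

\begin{definition}
A rule \emph{attains the rate} $\alpha\in(0,1)$ if there is $M$ such that
\[
\|\xi^k-\bx\|\le M\alpha^k\|\xi^0-\bx\|\qquad(k\ge0)
\]
for all $\xi^0$ near $\bx$ and all choices of solutions to \eqref{eq:sub}. It \emph{converges linearly} if it attains some rate. The infimum of these rates is its \emph{exact rate}.
\end{definition}

The KKT conditions of \eqref{eq:sub} read $0\in\Phi_\xi(y,l)$, where
\[
\Phi_\xi(y,l)=\big(f-\nabla g(\xi)^*l+N_C(y)\big)\times\big(g_\xi(y)+N_{D^*}(l)\big)\subset X^*\times Y.
\]
Here $N_{D^*}(l)=\{w\in-D\mid\ip lw=0\}$ if $l\in D^*$, and it is empty otherwise. Equivalently, $y\in\Omega(\xi)$, $l\in D^*$, and
\begin{equation}\label{eq:kkt}
\ip f{z-y}\ge\ip l{g_\xi(z)}\quad\text{for all }z\in C.
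\end{equation}
In particular, $\bx$ solves the convex problem at $\bx$, and $V(\bx)=0$. The standing assumption of \cite{CL} is
\begin{equation}
\Phi_{\bx}\text{ is strongly regular at }(\bx,\bar l)\text{ with constant }\gamma, \tag{SR}
\end{equation}
and the result to be improved is the following.

\begin{fact}[{\cite[Section~V]{CL}}]\label{fact:cl}
Under (SR), the pair $(\xi_+,l_+)$ exists and is unique for $\xi$ near $\bx$, and it has Lipschitz modulus at most $\gamma\kappa$ at $\bx$. If also $\gamma\kappa<1$, then (R1) converges linearly.
\end{fact}

We state our results for the primal iterates. Under (SR), Fact~\ref{fact:cl} carries every attained rate over to the multipliers $l_+$.

\section{Theoretical Analysis}\label{sec:analysis}
Since $g_{\xi'}(y)-g_\xi(y)=g_{\xi'}(\xi)-g(\xi)+(\nabla g(\xi')-\nabla g(\xi))(y-\xi)$, we have
\begin{equation}\label{eq:taylor}
\|g_{\xi'}(y)-g_\xi(y)\|\le\lambda\|\xi-\xi'\|\big(\|\xi-\xi'\|+\|y-\xi\|\big)
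\end{equation}
for $\xi,\xi'$ near $\bx$ and all $y$. The case $y=\xi$ bounds the linearization error $g_{\xi'}(\xi)-g(\xi)$.

\subsection{Convergence}
We replace (SR) by two of its consequences.

\begin{assumption}\label{ass:cq}
Robinson's condition holds: $0\in\operatorname{int}(g_{\bx}(C)-D)$.
\end{assumption}

Fact~\ref{fact:stab} then applies to $G=g$, and to $G(y,\pi)=g_\xi(y)+w$ with $\pi=(\xi,w)$ near $(\bx,0)$. We use one constant $a$ for both. In particular, Robinson's condition persists for the convex problems near $\bx$, so their solutions have multipliers \cite[Theorem~3.6]{BS}.

\begin{assumption}\label{ass:lin}
There is $\mu>0$ such that $\ip f{y-\bx}\ge\mu\|y-\bx\|^2$ for all $y\in\Omega(\bx)$ near $\bx$. If $X$ is not reflexive, we also assume that \eqref{eq:sub} has a solution for all $\xi$ near $\bx$.
\end{assumption}

Some condition on the linearization is needed. The problem of minimizing $\xi_1$ subject to $\xi_1\ge\xi_2^2$ has quadratic growth, but its convex problems are unbounded whenever $\xi_2\ne0$.

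\begin{lemma}\label{lem:calm}
Under Assumptions~\ref{ass:cq} and~\ref{ass:lin}, let $\xi,\xi'$ be near $\bx$, $t=\|\xi-\bx\|$, and $t'=\|\xi'-\bx\|$. Then \eqref{eq:sub} is solvable, and all its solutions and multipliers satisfy
\begin{gather}
\|\xi_+-\bx\|\le ct,\qquad\|l_+\|\le a\|f\|,\label{eq:calm}\\
\dist(g_{\xi'}(\xi_+),D)+|V(\xi)-V(\xi')|\le c(t+t')\|\xi-\xi'\|.\label{eq:value}
\end{gather}
Moreover, (R1) returns $r_k=1$ whenever $\xi^k$ is near $\bx$.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, $\|g_\xi(y)-g_{\bx}(y)\|\le\lambda t(t+\|y-\bx\|)$. Fact~\ref{fact:stab} gives $z\in\Omega(\xi)$ with $\|z-\bx\|\le a\lambda t^2$. Let $Z=\{y\in\Omega(\xi)\mid\ip f{y-z}\le0\}$ and fix a small $\varepsilon>0$. If $y\in Z$ and $s=\|y-\bx\|\le\varepsilon$, then Fact~\ref{fact:stab} gives $y'\in\Omega(\bx)$ with $\|y'-y\|\le a\lambda t(t+s)$. Hence
\[
\mu\|y'-\bx\|^2\le\ip f{y'-y}+\ip f{z-\bx}\le2a\lambda\|f\|\,t(t+s).
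\]
It follows that $s^2\le ct(t+s)$, and so $s\le ct$. For small $t$, the convex set $Z$ thus meets the ball of radius $\varepsilon$ about $\bx$ but avoids the shell $ct<\|y-\bx\|\le\varepsilon$. It therefore lies in the ball of radius $ct$. This proves the first bound. If $X$ is reflexive, $Z$ is weakly compact and a solution exists.

For small $w\in Y$, Fact~\ref{fact:stab} gives $z\in C$ with $g_\xi(z)+w\in D$ and $\|z-\xi_+\|\le a\|w\|$. By \eqref{eq:kkt}, $-\ip{l_+}w\le a\|f\|\|w\|$, which is the second bound.

The distance in \eqref{eq:value} is bounded by \eqref{eq:taylor} and \eqref{eq:calm}. Moving $\xi_+$ into $\Omega(\xi')$ by Fact~\ref{fact:stab} then bounds $V(\xi')-V(\xi)$ from above, and the roles of $\xi$ and $\xi'$ can be exchanged.

Finally, the objective in (R1) has derivative at most $c\|d^k\|-\eta$ on $[0,1]$, which is negative near $\bx$.
\end{proof}

Thus the line search of \cite{CL} is inactive near the solution and cannot repair an unstable iteration.

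\begin{lemma}\label{lem:sr}
Under (SR), Assumptions~\ref{ass:cq} and~\ref{ass:lin} hold and $\bar l$ is the only multiplier at $\bx$. For $\rho>\|\bar l\|$, all $\xi$ near $\bx$, and all $y\in C$ near $\bx$,
\begin{equation}\label{eq:unif}
\ip f{y-\xi_+}+\rho\dist(g_\xi(y),D)\ge c^{-1}\|y-\xi_+\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Solvability of $(0,w)\in\Phi_{\bx}(y,l)$ for small $w$ gives Assumption~\ref{ass:cq}. The multipliers at $\bx$ form a convex set in which $\bar l$ is isolated, so there is no other.

By Fact~\ref{fact:ift}, for small $p\in X^*$ the convex problem at $\xi$ with cost $f-p$ has a KKT point $(y_p,l_p)$ with $\|l_p\|\le\rho$ and $\|y_p-\xi_+\|\le b\|p\|$, where $b>0$ is a constant. By \eqref{eq:kkt} for this cost,
\[
\ip{f-p}{y-y_p}\ge\ip{l_p}{g_\xi(y)}\ge-\rho\dist(g_\xi(y),D).
\]
As $\ip f{y_p-\xi_+}\ge0$, the left side of \eqref{eq:unif} is at least $\ip p{y-y_p}\ge\ip p{y-\xi_+}-b\|p\|^2$. Choose $p$ with $\|p\|=\|y-\xi_+\|/(2b)$ and $\ip p{y-\xi_+}=\|p\|\|y-\xi_+\|$. This gives \eqref{eq:unif} with $c=4b$. The case $\xi=\bx$, together with Fact~\ref{fact:cl}, gives Assumption~\ref{ass:lin}.
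\end{proof}

In place of $\gamma\kappa<1$ we use an error bound whose constant is arbitrary.

\begin{assumption}\label{ass:eb}
The point $\bx$ is a local minimizer of \eqref{eq:nlp}, and there is $\sigma>0$ such that $\ip f{\xi-\xi_+}\ge\sigma\|\xi-\bx\|^2$ for all feasible $\xi$ near $\bx$.
\end{assumption}

For sum-of-squares problems, this follows from quadratic growth.

\begin{lemma}\label{lem:curve}
Let \eqref{eq:nlp} be semialgebraic and let Assumptions~\ref{ass:cq} and~\ref{ass:lin} hold. Then quadratic growth implies Assumption~\ref{ass:eb}.
\end{lemma}
\begin{proof}
We may use Euclidean norms. Consider the semialgebraic set of pairs $(\xi,\sigma)$ such that $\xi\ne\bx$ is feasible, $\sigma>0$, and $\ip f{\xi-y}\le\sigma\|\xi-\bx\|^2$ for all $y\in\Omega(\xi)$. If the claim fails, $(\bx,0)$ lies in its closure. Select an analytic curve $(\xi(t),\sigma(t))$ issuing from this point. Then
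\[
\xi(t)=\bx+t^mu+o(t^m),\qquad\ip f{\xi(t)-\bx}=bt^n+o(t^n)
\]
with $u\ne0$. Quadratic growth gives $b>0$ and $1\le n\le2m$.

Fix $\theta\in(0,1)$. Since $\xi(\theta t)$ is feasible, \eqref{eq:taylor} and Fact~\ref{fact:stab} give a point of $\Omega(\xi(t))$ within $a\lambda\|\xi(t)-\xi(\theta t)\|^2$ of $\xi(\theta t)$. Hence
\[
\sigma(t)\|\xi(t)-\bx\|^2\ge b(1-\theta^n)t^n-c(1-\theta^m)^2t^{2m}+o(t^n),
\]
with $c$ independent of $\theta$. Dividing by $t^n$ and letting $t\downarrow0$ yields $b(1-\theta^n)\le c(1-\theta^m)^2$. This is false for $\theta$ close to $1$.
\end{proof}

For the analysis only, we introduce a weight $\rho>0$ and set
\[
P(\zeta)=\ip f{\zeta-\bx}+\rho\dist(g(\zeta),D),\qquad\Delta(\zeta)=P(\zeta)-V(\zeta).
\]
For $\zeta,y$ near $\bx$ and $r\in[0,1]$, convexity of the distance and \eqref{eq:taylor} give
\begin{equation}\label{eq:descent}
P((1-r)\zeta+ry)\le(1-r)P(\zeta)+r\big[\ip f{y-\bx}+\rho\dist(g_\zeta(y),D)\big]+\rho\lambda r^2\|y-\zeta\|^2.
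\end{equation}
The initial point may lie outside $C$, and $P(\xi^0)$ may be of first order in $\|\xi^0-\bx\|$. We therefore evaluate $P$ along an auxiliary sequence that starts at $\bx$.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{ass:cq}--\ref{ass:eb}, there are $M\ge1$ and $b_1,b_2,\varepsilon>0$ such that
\begin{equation}\label{eq:resid}
M^{-1}\|d\|\le\|\xi-\bx\|\le M\|d\|\quad\text{if }\|\xi-\bx\|\le\varepsilon.
\end{equation}
Moreover, for arbitrary step sizes in $[0,1]$,
\begin{equation}\label{eq:envelope}
\|\xi^k-\bx\|\le E_k\|\xi^0-\bx\|,\qquad E_k=M\exp\Big(\tfrac12\sum_{j<k}(b_2r_j^2-b_1r_j)\Big),
\end{equation}
provided that $E_j\|\xi^0-\bx\|\le\varepsilon$ for all $j<k$.
\end{proposition}
\begin{proof}
Take $\rho=a\|f\|+a+1$. Let $\zeta\in C$ be near $\bx$, $t=\|\zeta-\bx\|$, and $w=\dist(g(\zeta),D)$. There is a feasible $\zeta'$ with $\|\zeta'-\zeta\|\le aw$. By \eqref{eq:value}, $V$ is $1$-Lipschitz near $\bx$. Hence Assumption~\ref{ass:eb} gives
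\[
P(\zeta)\ge P(\zeta')\ge0,\qquad\Delta(\zeta)\ge\Delta(\zeta')+w\ge\sigma\|\zeta'-\bx\|^2+w.
\]
Since $t^2\le2\|\zeta'-\bx\|^2+2a^2w^2$ and $|V(\zeta)|\le ct^2$, we obtain
\begin{equation}\label{eq:gap}
t^2+P(\zeta)\le c\Delta(\zeta).
\end{equation}

Apply this to $\zeta=\xi_+$. By \eqref{eq:taylor} and \eqref{eq:value},
\[
c^{-1}\|\xi_+-\bx\|^2\le V(\xi)-V(\xi_+)+\rho\lambda\|d\|^2\le c\|d\|\big(\|d\|+\|\xi_+-\bx\|\big).
\]
Thus $\|\xi_+-\bx\|\le c\|d\|$. Together with \eqref{eq:calm}, this proves \eqref{eq:resid}.

Now let $\zeta\in C$ and $\xi\in X$ be arbitrary points near $\bx$. Put $s=\|\xi-\zeta\|$ and $\zeta_r=(1-r)\zeta+r\xi_+\in C$. Inequality \eqref{eq:descent} with $y=\xi_+$ and Lemma~\ref{lem:calm} give
\begin{equation}\label{eq:step}
P(\zeta_r)\le P(\zeta)-r\Delta(\zeta)+crs(t+s)+cr^2(t+s)^2.
\end{equation}
Take first $\xi=\zeta$ and a small fixed $r$. As $P(\zeta_r)\ge0$, \eqref{eq:gap} and \eqref{eq:step} imply
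\begin{equation}\label{eq:growth}
t^2\le cP(\zeta).
\end{equation}
In general, Young's inequality and \eqref{eq:gap} bound the term $crst$ by $\frac r2\Delta(\zeta)+crs^2$. Using \eqref{eq:gap} and \eqref{eq:growth} once more, we find $b_1\in(0,\frac12]$ and $b_2>0$ with
\begin{equation}\label{eq:diss}
P(\zeta_r)\le(1-b_1r+b_2r^2)P(\zeta)+b_2rs^2\qquad(0\le r\le1).
\end{equation}

Define $\zeta^0=\bx$ and $\zeta^{k+1}=(1-r_k)\zeta^k+r_k\xi^k_+$, where $\xi_+^k$ is the solution used by the algorithm. Then $\zeta^k\in C$ and $\xi^{k+1}-\zeta^{k+1}=(1-r_k)(\xi^k-\zeta^k)$. Let $W_k=P(\zeta^k)+2b_2\|\xi^k-\zeta^k\|^2$. Because $r+2(1-r)^2\le2(1-b_1r)$, \eqref{eq:diss} gives
\[
W_{k+1}\le\exp(b_2r_k^2-b_1r_k)W_k,\qquad W_0=2b_2\|\xi^0-\bx\|^2.
\]
By \eqref{eq:growth}, both $\|\xi^k-\bx\|^2$ and $\|\zeta^k-\bx\|^2$ are at most $cW_k$. If $\xi^k$ and $\zeta^k$ are within $\varepsilon$ of $\bx$, their successors are within $c\varepsilon$ by \eqref{eq:calm}, so all these estimates apply when $\varepsilon$ is small. Induction now proves \eqref{eq:envelope} for $\xi^k$ and $\zeta^k$ simultaneously.
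\end{proof}

This leads to our first result, which holds in the full generality of \cite{CL}.

\begin{theorem}\label{thm:banach}
Let $X$ and $Y$ be Banach spaces.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{ass:cq}--\ref{ass:eb}, (R3) converges linearly for every $\beta\in(0,1)$, and so does (R2) for all sufficiently small $r$.
\item[(b)] Under (SR), Assumption~\ref{ass:eb} is also necessary for (R2) to converge linearly for all sufficiently small $r$.
\item[(c)] If (SR) holds and $\gamma\kappa<1$, then Assumptions~\ref{ass:cq}--\ref{ass:eb} hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $r<b_1/b_2$, the claim on (R2) is \eqref{eq:envelope}. For (R3), let $E_j$ belong to the steps $1,\frac12,\frac13,\dots$, so that $E_j\to0$. Put $\bar E=\sup_jE_j$ and choose $n$ with $M^2E_n\le\beta$. Suppose a restart occurs at $k$, with $\|\xi^k-\bx\|\le\varepsilon$ and $\bar EM\tau\le\varepsilon$ for $\tau=\|d^k\|$. Up to and including the next restart, Proposition~\ref{prop:main} gives
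\[
\|\xi^{k+j}-\bx\|\le E_jM\tau\le\varepsilon,\qquad\|d^{k+j}\|\le M^2E_j\tau.
\]
So the next restart occurs after at most $n$ steps, and it reduces $\tau$ at least by the factor $\beta$. There is a restart at $k=0$. By induction,
\[
\|\xi^k-\bx\|\le\bar EM^2\beta^{\lfloor k/n\rfloor}\|\xi^0-\bx\|
\]
whenever $\bar EM^2\|\xi^0-\bx\|\le\varepsilon$.

(b) Take $\rho>\|\bar l\|$. For $\xi\in C$ near $\bx$, \eqref{eq:unif} gives $\|d\|^2\le c\Delta(\xi)$. By \eqref{eq:descent}, $P(\xi+rd)\le P(\xi)$ for all small $r$. Fix such an $r$ for which (R2) converges linearly, and let $\xi^0$ be feasible and near $\bx$. The iterates stay in $C$, so $\ip f{\xi^0-\bx}=P(\xi^0)\ge\lim P(\xi^k)=0$. Hence $\bx$ is a local minimizer.

Choose $n$, independent of $\xi^0$, with $\|\xi^n-\bx\|\le\frac12\|\xi^0-\bx\|$. As $d$ is Lipschitz continuous in $\xi$, we have $\|d^{k+1}\|\le c\|d^k\|$. Therefore $\frac12\|\xi^0-\bx\|\le\|\xi^n-\xi^0\|\le c\|d^0\|$. We conclude that $\|\xi^0-\bx\|^2\le c\Delta(\xi^0)=c\ip f{\xi^0-\xi^0_+}$.

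(c) By Fact~\ref{fact:cl}, (R2) attains the rate $1-r+rq$ for every $r\in(0,1]$ and $q\in(\gamma\kappa,1)$. Apply (b) and Lemma~\ref{lem:sr}.
\end{proof}

If (SR) holds and $\gamma\kappa<\beta$, full steps near $\bx$ satisfy $\|d^{k+1}\|\le\beta\|d^k\|$. Started near $\bx$, rule (R3) then restarts at every step and produces the same iterates as (R1).

\subsection{Exact rates}\label{sec:rates}
For the rest of the section we suppose Assumptions~\ref{ass:cq} and~\ref{ass:lin}, as well as the following.

\begin{assumption}\label{ass:sa}
Problem \eqref{eq:nlp} is semialgebraic, $f\ne0$, and $\bar l$ is the only multiplier at $\bx$.
\end{assumption}

By Lemma~\ref{lem:sr}, all three hold for a sum-of-squares problem with nonzero cost that satisfies (SR). We magnify the convex problem at $\bx$ by setting, for $t>0$,
\[
h_t(u)=\ip fu/t\quad\text{if }\bx+tu\in\Omega(\bx),\qquad h_t(u)=+\infty\quad\text{otherwise.}
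\]
The Euclidean distance from any point to the epigraph of $h_t$ is semialgebraic in $t$, so it has a limit as $t\downarrow0$. The inner and outer limits of the epigraphs therefore agree, and $h_t$ epi-converges to a closed convex function $h$. We have $h(0)=0$, and $h(u)\ge\mu\|u\|^2$ by Assumption~\ref{ass:lin}. From $h_t(su)=s^2h_{st}(u)$ we get $h(su)=s^2h(u)$ for $s>0$. Recovery sequences show that $\ip fu=0$ on $\operatorname{dom}h$. Hence
\[
K=\{u\in X\mid h(u)\le\tfrac12\}
\]
is a compact convex subset of $\ker f$ containing $0$. It describes the limiting shape of the nearly optimal points of the convex problem. With the symmetric bilinear form $B(u,v)=\ip{\bar l}{\nabla^2g(\bx)(u,v)}$, define
\begin{equation}\label{eq:numbers}
\alpha_\star=\max_{u,v\in K}B(u,v),\qquad\nu_\star=\max_{u\in K}B(u,u).
\end{equation}
Neither number depends on a norm, and $0\le\nu_\star\le\alpha_\star$. Note that $|B(u,v)|\le\kappa\|u\|\|v\|$, and that $B(u,u)\le2\nu_\star h(u)$ on $\operatorname{dom}h$.

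\begin{lemma}\label{lem:epi}
Let $t_i\downarrow0$ and $(\xi_i-\bx)/t_i\to u$. Put $H_i(v)=\ip fv/t_i$ if $\bx+t_iv\in\Omega(\xi_i)$, and $H_i(v)=+\infty$ otherwise. Then $H_i$ epi-converges to
\[
H(v)=h(v)-B(u,v)+\tfrac12B(u,u).
\]
In particular, $((\xi_i)_+-\bx)/t_i$ is bounded, and its cluster points lie in
\[
T(u)=\argmin_v\ \{h(v)-B(u,v)\}.
\]
\end{lemma}
\begin{proof}
The function $\varphi(w)=\inf\{\ip f{z-\bx}\mid z\in C,\ g_{\bx}(z)+w\in D\}$ is convex and vanishes at $0$. It is finite near $0$ by Assumption~\ref{ass:cq} and \eqref{eq:kkt}. By \eqref{eq:kkt} again, $-l\in\partial\varphi(0)$ if and only if $l$ is a multiplier at $\bx$. So $\varphi$ is differentiable at $0$ with gradient $-\bar l$. Given $w\in Y$ and $\varepsilon>0$, we can thus find $s>0$ and $z\in C$ with
\[
g_{\bx}(z)+sw\in D,\qquad\ip f{z-\bx}\le s(\varepsilon-\ip{\bar l}w).
\]

Suppose that $v_i\to v$, that $y_i=\bx+t_iv_i\in C$, and that $\dist(g_{\bx}(y_i)+t_i^2w',D)=o(t_i^2)$ for some $w'\in Y$. For large $i$ put $\theta_i=t_i^2/s$ and $y_i'=(1-\theta_i)y_i+\theta_iz\in C$. Then $(y_i'-\bx)/t_i\to v$, and by convexity
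\begin{equation}\label{eq:transfer}
\begin{gathered}
\dist\big(g_{\bx}(y_i')+t_i^2(w'+w),D\big)=o(t_i^2),\\
\ip f{y_i'-\bx}/t_i^2\le(1-\theta_i)\ip f{v_i}/t_i-\ip{\bar l}w+\varepsilon.
\end{gathered}
\end{equation}
Next, let $w_v=\nabla^2g(\bx)(u,v-\frac12u)$, so that $H(v)=h(v)-\ip{\bar l}{w_v}$. Taylor's formula gives
\begin{equation}\label{eq:expand}
g_{\xi_i}(y_i)=g_{\bx}(y_i)+t_i^2w_v+o(t_i^2)\quad\text{whenever }(y_i-\bx)/t_i\to v.
\end{equation}

For the lower bound, let $v_i\to v$. We may pass to a subsequence that realizes $\liminf H_i(v_i)$ and assume that its terms are finite. By \eqref{eq:expand}, we can use \eqref{eq:transfer} with $w'=w_v$ and $w=-w_v$. Fact~\ref{fact:stab} moves $y_i'$ into $\Omega(\bx)$ by a correction of size $o(t_i^2)$. Epi-convergence of $h_{t_i}$ then gives $h(v)\le\liminf H_i(v_i)+\ip{\bar l}{w_v}+\varepsilon$.

For the upper bound, let $h(v)<\infty$ and let $v_i$ be a recovery sequence for $h_{t_i}$. Use \eqref{eq:transfer} with $w'=0$ and $w=w_v$. By \eqref{eq:expand} and Fact~\ref{fact:stab}, a correction of size $o(t_i^2)$ moves $y_i'$ into $\Omega(\xi_i)$. This yields $v_i'\to v$ with $\limsup H_i(v_i')\le H(v)+\varepsilon$.

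Letting $\varepsilon\downarrow0$, with a diagonal sequence in the upper bound, proves epi-convergence. The last claim follows from this and \eqref{eq:calm}.
\end{proof}

Near $\bx$, the algorithm is therefore governed by the inclusion
\begin{equation}\label{eq:limit}
u^{k+1}\in(1-r_k)u^k+r_kT(u^k).
\end{equation}

\begin{lemma}\label{lem:compare}
(a) If a rule attains the rate $\alpha$, then every $u^0$ starts a solution of \eqref{eq:limit}, for some $r_k\in[0,1]$, with $\|u^k\|=O(\alpha^k)$. For (R2) one has $r_k\equiv r$.

(b) If all solutions of \eqref{eq:limit} with $r_k\equiv r$ satisfy $\|u^k\|\le M\alpha^k\|u^0\|$, then (R2) attains every rate $\alpha'\in(\alpha,1)$.
\end{lemma}
\begin{proof}
Consider runs $(\xi_i^k)_k$ of the algorithm with $(\xi^0_i-\bx)/t_i\to u^0$ and $t_i\downarrow0$. By \eqref{eq:calm}, $(\xi_i^k-\bx)/t_i$ is bounded in $i$ for each $k$. Along a diagonal subsequence, these vectors and the step sizes converge for every $k$. By Lemma~\ref{lem:epi}, the limits solve \eqref{eq:limit}. Taking $\xi_i^0=\bx+t_iu^0$ proves (a).

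For (b), choose $n$ with $M\alpha^n<(\alpha')^n$. Then $\|\xi^n-\bx\|\le(\alpha')^n\|\xi^0-\bx\|$ for all runs starting near $\bx$. Otherwise the same construction with $t_i=\|\xi_i^0-\bx\|$ would give a solution with $\|u^0\|=1$ and $\|u^n\|\ge(\alpha')^n$. Iterate this estimate and bound the intermediate steps by \eqref{eq:calm}.
\end{proof}

The map $T$ can be described through the continuous sublinear function $\chi(u)=\max_{v\in K}B(u,v)\ge0$.

\begin{lemma}\label{lem:T}
The map $T$ is positively homogeneous. If $\hat v$ maximizes $B(u,\cdot)$ on $K$, then $\chi(u)\hat v\in T(u)$. Every $v\in T(u)$ satisfies
\begin{equation}\label{eq:T}
v\in\chi(u)K,\qquad B(u,v)=\chi(u)^2.
\end{equation}
Under (SR), $h$ is $\gamma^{-1}$-strongly convex, $T$ is single-valued, and $\alpha_\star\le\gamma\kappa$.
\end{lemma}
\begin{proof}
Homogeneity is inherited from $h$. Each $v\in\operatorname{dom}h$ lies in $sK$ with $s=\sqrt{2h(v)}$. Hence
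\[
h(v)-B(u,v)\ge\tfrac12s^2-s\chi(u)\ge-\tfrac12\chi(u)^2.
\]
The value at $\chi(u)\hat v$ is at most $-\frac12\chi(u)^2$. So this point is a minimizer, and both inequalities are tight at every minimizer. This proves \eqref{eq:T}.

Now assume (SR). For $p\in X^*$ and small $t$, let $y_{tp}$ be the primal part of the local solution of $(tp,0)\in\Phi_{\bx}(y,l)$. It minimizes $f-tp$ on $\Omega(\bx)$, so $v_t(p)=(y_{tp}-\bx)/t$ minimizes $h_t-p$. We have $v_t(0)=0$, and on each bounded set the Lipschitz constant of $v_t$ is at most $\gamma+o(1)$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a $\gamma$-Lipschitz map on $X^*$. Its value at $p$ minimizes $h-p$ and hence lies in $\partial h^*(p)$. A convex function whose subdifferential has a continuous selection is differentiable, so Fact~\ref{fact:conj} applies. Strong convexity makes $T$ single-valued. It also gives $h(u)\ge\|u\|^2/(2\gamma)$, so that $\|u\|^2\le\gamma$ on $K$ and $\alpha_\star\le\gamma\kappa$.
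\end{proof}

We can now decide when the algorithm of \cite{CL} converges linearly.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{ass:cq}, \ref{ass:lin}, and~\ref{ass:sa}, rule (R1) converges linearly if and only if $\alpha_\star<1$. Its exact rate is then $\alpha_\star$. Moreover, for every $\alpha>\alpha_\star$ there is $\varepsilon>0$ such that, with $|u|_\varepsilon=\chi(u)+\varepsilon\|u\|$,
\begin{equation}\label{eq:qlinear}
|\xi^{k+1}-\bx|_\varepsilon\le\alpha\,|\xi^k-\bx|_\varepsilon\quad\text{whenever $\xi^k$ is near $\bx$.}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:calm}, we may replace (R1) by (R2) with $r=1$. Let $R=\max_K\|\cdot\|$ and choose $\varepsilon$ with $\alpha_\star+\varepsilon R<\alpha$. Since $\chi\le\alpha_\star$ on $K$, \eqref{eq:T} gives
\[
|v|_\varepsilon\le(\alpha_\star+\varepsilon R)\chi(u)<\alpha|u|_\varepsilon\qquad(u\ne0,\ v\in T(u)).
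\]
If \eqref{eq:qlinear} failed at points $\xi_i\to\bx$, Lemma~\ref{lem:epi} with $t_i=\|\xi_i-\bx\|$ would contradict this inequality along a subsequence. As $\varepsilon\|u\|\le|u|_\varepsilon\le c\|u\|$, every rate in $(\alpha_\star,1)$ is attained.

Conversely, suppose that the rate $\alpha$ is attained and $\alpha_\star>0$. Choose $u^0\in K$ with $\chi(u^0)=\alpha_\star$, and let $u^{k+1}\in T(u^k)$ be the solution from Lemma~\ref{lem:compare}(a). Put $s_0=1$ and $s_{k+1}=\chi(u^k)$. Then $u^k\in s_kK$ by \eqref{eq:T}. Using \eqref{eq:T} and the symmetry of $B$,
\[
s_{k+1}^2=B(u^{k+1},u^k)\le s_k\,\chi(u^{k+1})=s_ks_{k+2}.
\]
By induction, all $s_k$ are positive and $s_{k+1}/s_k\ge s_1/s_0=\alpha_\star$. Thus $\alpha_\star^{k+1}\le\chi(u^k)=O(\alpha^k)$, and so $\alpha_\star\le\alpha<1$.
\end{proof}

Semialgebraicity entered this proof only through the existence of the epi-limit $h$. If $h$ is a quadratic form on a subspace, $K$ is an ellipsoid and $\alpha_\star$ is the least $\alpha\ge0$ with $|B(u,u)|\le2\alpha h(u)$ on that subspace. This is the form of the criterion in \cite{MD,MBD}.

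The second number in \eqref{eq:numbers} determines what a better line search can achieve.

\begin{theorem}\label{thm:damped}
Let \eqref{eq:nlp} be semialgebraic with $f\ne0$, and let (SR) hold with any value of $\gamma\kappa$. The following are equivalent:
\begin{enumerate}
\item[(i)] the problem has quadratic growth at $\bx$;
\item[(ii)] rule (R3) converges linearly;
\item[(iii)] some rule converges linearly;
\item[(iv)] $\nu_\star<1$.
\end{enumerate}
In this case no rule attains a rate below $\nu_\star$, and (R2) has the exact rate $1-r(1-\nu_\star)$ whenever
\[
0<r\le r_\star=\frac2{2+\gamma\kappa-\nu_\star}.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sr} and~\ref{lem:curve} and Theorem~\ref{thm:banach}, (i) implies (ii), which implies (iii).

Suppose a rule attains the rate $\alpha$ and $\nu_\star>0$. Let $\hat u\ne0$ maximize $B(u,u)$ on $K$. As $K$ is convex, $B(\hat u,v-\hat u)\le0$ for all $v\in K$. Lemma~\ref{lem:T} then gives $T(\hat u)=\nu_\star\hat u$. For given steps, the only solution of \eqref{eq:limit} from $\hat u$ is therefore
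\begin{equation}\label{eq:ray}
u^k=\prod_{j<k}(1-r_j+r_j\nu_\star)\,\hat u.
\end{equation}
Each factor is at least $\min\{1,\nu_\star\}$. By Lemma~\ref{lem:compare}(a), $\nu_\star\le\alpha<1$. This proves the lower bound on all rates, and that (iii) implies (iv).

If (i) fails, there are feasible $\xi_i\to\bx$ with $t_i=\|\xi_i-\bx\|>0$ and $\ip f{\xi_i-\bx}\le t_i^2/i$. We may assume $(\xi_i-\bx)/t_i\to u$ with $\|u\|=1$. Since $\xi_i\in\Omega(\xi_i)$, Lemma~\ref{lem:epi} gives $H(u)\le0$. Hence $0<h(u)\le\frac12B(u,u)\le\nu_\star h(u)$, and (iv) fails.

It remains to compute the rate of (R2). Note that $r_\star\le1$ by Lemma~\ref{lem:T}. No rate below $1-r+r\nu_\star$ is attained. This follows from Lemma~\ref{lem:compare}(a), using \eqref{eq:ray} if $\nu_\star>0$, and using $\ip f{u^k}=(1-r)^k\ip f{u^0}$ if $\nu_\star=0$.

For the upper bound, let $1-r+r\nu_\star<\alpha<1$ and define
\[
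\nu=\frac{\alpha-1+r}r>\nu_\star,\qquad\theta=\frac{r\nu}\alpha\in(0,1],\qquad b=\frac{2-\theta}\gamma-\frac{\theta\kappa}\nu.
\]
The inequality $b>0$ is equivalent to $\alpha>r(1+\gamma\kappa)-1$, and it holds because $r\le r_\star$. For a solution of \eqref{eq:limit}, the vectors $p^k=\alpha^{-k}u^k$ satisfy
\[
p^{k+1}=(1-\theta)p^k+\theta y^k,\qquad y^k=T(p^k/\nu).
\]
We show that $\|p^k\|\le c\|p^0\|$. Let $z^0=0$ and $z^{k+1}=z^k+\theta\delta^k$ with $\delta^k=y^k-z^k$. Then $z^k\in\operatorname{dom}h$ and $p^k-z^k=(1-\theta)^kp^0$. Consider
\[
F(z)=h(z)-\frac{B(z,z)}{2\nu}\ge\Big(1-\frac{\nu_\star}\nu\Big)\mu\|z\|^2.
\]
The function $m_k=h-B(p^k,\cdot)/\nu$ is $\gamma^{-1}$-strongly convex with minimizer $y^k$. So $m_k(y^k)\le m_k(z^k)-\|\delta^k\|^2/(2\gamma)$, and consequently
\[
m_k(z^{k+1})\le m_k(z^k)-\frac{\theta(2-\theta)}{2\gamma}\|\delta^k\|^2.
\]
Expanding the quadratic term of $F$, we get
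\begin{align*}
F(z^{k+1})-F(z^k)&=m_k(z^{k+1})-m_k(z^k)+\frac\theta\nu B(p^k-z^k,\delta^k)-\frac{\theta^2}{2\nu}B(\delta^k,\delta^k)\\
&\le-\frac{\theta b}2\|\delta^k\|^2+\frac{\theta\kappa}\nu\|p^k-z^k\|\|\delta^k\|
\le c(1-\theta)^{2k}\|p^0\|^2.
\end{align*}
Summation gives $F(z^k)\le c\|p^0\|^2$. Hence $\|p^k\|\le c\|p^0\|$, that is, $\|u^k\|\le c\alpha^k\|u^0\|$. Lemma~\ref{lem:compare}(b) completes the proof.
\end{proof}

The step $r_\star$ has the exact rate
\[
\frac{\gamma\kappa+\nu_\star}{2+\gamma\kappa-\nu_\star}.
\]
Under quadratic growth this is less than one, however large $\gamma\kappa$ is. It is also strictly less than the best rate $\gamma\kappa$ obtained in \cite{CL}, unless $\nu_\star=\gamma\kappa$. In that case the two agree and no rule is faster.

\section{Examples}\label{sec:examples}
For a symmetric matrix $Q\in\mathbb R^{2\times2}$, consider
\begin{equation}\label{eq:example}
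\min_{b\in\mathbb R,\ u\in\mathbb R^2_{\ge0}}b\quad\text{s.t.}\quad2b+u^\top Qu+2u^\top x+x^\top x\in\Sigma_2[x].
\end{equation}
The constraint means $2b+u^\top Qu\ge u^\top u$. The origin is a KKT point, and its multiplier is one half of the evaluation at $x=0$. Strict complementarity fails for the bounds $u\ge0$.

Property (SR) holds for every $Q$. Indeed, after eliminating $b$, a slightly perturbed linearization is a strongly convex quadratic program over $\mathbb R^2_{\ge0}$, whose solution is Lipschitz continuous in the data. The optimal constraint polynomial has a positive definite quadratic part and a single zero. Complementarity forces the multiplier to be a multiple of the evaluation at this zero, and stationarity in $b$ fixes the factor.

A direct computation gives $u_+=\max\{Qu,0\}$ componentwise and $K=\{(0,u)\mid u\ge0,\ u^\top u\le1\}$. The form $B$ is represented by $Q$. Take
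\[
Q=\begin{pmatrix}-100&q\\q&-100\end{pmatrix},\qquad0<q<100.
\]
From $u^\top Qv=q(u_1v_2+u_2v_1)-100\,u^\top v$ we find $\alpha_\star=q$ and $\nu_\star=0$. On the open cone $\{Qu>0\}$, the map $\xi\mapsto\xi_+$ is smooth and its Jacobian has the eigenvalue $-(100+q)$. Thus $\gamma\kappa\ge100+q$ for every choice of norms, and the convergence theorem of \cite{CL} does not apply.

For $q=\frac12$, Theorem~\ref{thm:exact} shows that (R1) has the exact rate $\frac12$. Fixing an active set would replace the iteration by a principal submatrix of $Q$, with spectral radius $0$, $100$, or $100.5$.

For $q=2$, rule (R1) maps $u=(\varepsilon,0)$ to $(0,2\varepsilon)$, then to $(4\varepsilon,0)$, and so on, until it leaves a fixed neighbourhood of the global minimizer. By Theorem~\ref{thm:damped}, (R3) converges linearly.

Finally, impose the constraint in \eqref{eq:example} for both $Q$ and $-Q$, with $Q$ arbitrary. The multipliers form a segment, so (SR) fails. Assumption~\ref{ass:cq} holds because $(b,u)=(1,0)$ is mapped into the interior of both cones. Both the problem and its linearization at the origin imply $2b\ge u^\top u$, which gives quadratic growth and Assumption~\ref{ass:lin}. By Lemma~\ref{lem:curve} and Theorem~\ref{thm:banach}, (R3) again converges linearly.

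\section{Conclusions}
Linear convergence of sequential sum-of-squares programming does not require a nearly linear problem. Under strong regularity, the original algorithm converges linearly precisely when $\alpha_\star<1$, and suitable step sizes exist precisely when the minimizer has quadratic growth. Restarted averaging finds such step sizes without knowing any constants of the problem, and it also works in Banach spaces and with nonunique multipliers.

All our results are local, so the question of global convergence raised in \cite{CL} is not settled here. Assumption~\ref{ass:lin} excludes problems whose linearization at $\bx$ has several solutions, and we have not checked it for the aircraft model of \cite{CL}. Exact rates for nonunique multipliers also remain open.

\begin{thebibliography}{99}\small
\bibitem{Parrilo} P.~A. Parrilo, ``Semidefinite programming relaxations for semialgebraic problems,'' \emph{Math. Program.}, vol.~96, 2003.
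\bibitem{CL} T.~Cunis and B.~Legat, ``Sequential sum-of-squares programming for analysis of nonlinear systems,'' arXiv preprint, Oct. 2022.
\bibitem{TD} Q.~Tran Dinh and M.~Diehl, ``Local convergence of sequential convex programming for nonconvex optimization,'' in \emph{Recent Advances in Optimization and its Applications in Engineering}. Springer, 2010.
\bibitem{OC} J.~Olucak and T.~Cunis, ``On the practical implementation of a sequential quadratic programming algorithm for nonconvex sum-of-squares problems,'' arXiv:2602.02394, 2026.
\bibitem{Nurkanovic} A.~Nurkanovi\'c, ``Local convergence results for sequential quadratic programming with complementarity constraints,'' arXiv:2604.18192, 2026.
\bibitem{MD} F.~Messerer and M.~Diehl, ``Determining the exact local convergence rate of sequential convex programming,'' in \emph{Proc. European Control Conference}, 2020.
\bibitem{MBD} F.~Messerer, K.~Baumg\"artner, and M.~Diehl, ``Survey of sequential convex programming and generalized Gauss--Newton methods,'' \emph{ESAIM: Proc. Surveys}, vol.~71, pp.~64--88, 2021.
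\bibitem{Frey} J.~Frey, D.~Kiessling, K.~Baumg\"artner, and M.~Diehl, ``Anderson acceleration for linearly converging SQP-type methods,'' arXiv:2604.14803, 2026.
\bibitem{BF} J.~V. Burke and M.~C. Ferris, ``A Gauss--Newton method for convex composite optimization,'' \emph{Math. Program.}, vol.~71, pp.~179--194, 1995.
\bibitem{DL} D.~Drusvyatskiy and A.~S. Lewis, ``Error bounds, quadratic growth, and linear convergence of proximal methods,'' \emph{Math. Oper. Res.}, vol.~43, 2018.
\bibitem{Yamakawa} Y.~Yamakawa, ``Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems,'' arXiv:2210.17169, 2022.
\bibitem{Dunn} J.~C. Dunn, ``Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals,'' \emph{SIAM J. Control Optim.}, vol.~17, 1979.
\bibitem{KW} K.~Kunisch and D.~Walter, ``On fast convergence rates for generalized conditional gradient methods with backtracking stepsize,'' arXiv:2109.15217, 2021.
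\bibitem{TPT} S.~Takahashi, S.~Pokutta, and A.~Takeda, ``Fast Frank--Wolfe algorithms with adaptive Bregman step-size for weakly convex functions,'' arXiv:2504.04330, 2025.
\bibitem{VDJF} M.-L. Vladarean, N.~Doikov, M.~Jaggi, and N.~Flammarion, ``Linearization algorithms for fully composite optimization,'' arXiv:2302.12808, 2023.
\bibitem{Han} S.-P. Han, ``A globally convergent method for nonlinear programming,'' \emph{J. Optim. Theory Appl.}, vol.~22, 1977.
\bibitem{DH} J.~C. Dunn and S.~Harshbarger, ``Conditional gradient algorithms with open loop step size rules,'' \emph{J. Math. Anal. Appl.}, vol.~62, 1978.
\bibitem{TP} A.~Themelis and P.~Patrinos, ``SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.
\bibitem{DI} D.~Drusvyatskiy and A.~D. Ioffe, ``Quadratic growth and critical point stability of semi-algebraic functions,'' \emph{Math. Program.}, vol.~153, 2015.
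\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Boyd} D.~W. Boyd, ``The power method for $\ell^p$ norms,'' \emph{Linear Algebra Appl.}, vol.~9, 1974.
\bibitem{BS} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{Robinson} S.~M. Robinson, ``Strongly regular generalized equations,'' \emph{Math. Oper. Res.}, vol.~5, 1980.
\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd~ed. Springer, 2014.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Beck} A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.
\end{thebibliography}

\end{document}
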